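\documentclass[letterpaper, conference, twocolumn]{ieeeconf}

\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\real}{\mathbb{R}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}_c}
\newcommand{\innbrs}{\mathcal{N}^I}
\newcommand{\rad}{\mathrm{r}}
\newcommand{\cent}{\mathrm{c}}
\newcommand{\Stmp}{S_{\textup{tmp}}}
\newcommand{\coreset}{\texttt{coreset}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{A short proof of core-set consensus\\ for distributed quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Core-set consensus allows a network of processors to approximate the minimum
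enclosing ball of high-dimensional data with messages of only
$\lceil 1/\epsilon\rceil$ points. Notarstefano proved that, over a jointly
strongly connected digraph, the processors agree in finite time on an
$\epsilon$-core-set. The accuracy guarantee was imported from a theorem of
B\u{a}doiu and Clarkson, whose proof goes through inscribed balls and facets of
simplices. We give a self-contained proof for the same algorithm, core-set size
and tolerance. We add up the unit vectors pointing to the centers of the
leave-one-out balls, and use the fact that a minimum enclosing ball cannot be
shrunk by moving it in the resulting direction. The argument takes a few lines
and needs no simplices, convex hulls or dual variables.
\end{abstract}

\section{Introduction}

Many classification problems, including the training of several kinds of
support vector machines, reduce to finding the smallest ball that contains a
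set of points \cite{tsang}. When the points are spread over a network and have
high dimension, it is useful to describe that ball approximately by a few of
them, called a \emph{core-set}. The core-set consensus algorithm of
Notarstefano \cite{source} finds a core-set of $k=\lceil1/\epsilon\rceil$ points
under directed, time-varying communication. This paper simplifies the proof of
its convergence theorem.

Earlier work falls into two groups, matching the two halves of that theorem.
The first concerns agreement. Nodes exchange small sets of constraints, as in
the constraints consensus method of \cite{bullo}, and they agree because their
values increase within a finite set. This half of the analysis in \cite{source}
is already short, and we keep its argument.

The second group concerns accuracy, where the difficulty lies. Core-sets for
balls go back to \cite{bhi}. In \cite{smaller} a greedy construction is shown to
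need at most $\lceil2/\epsilon\rceil$ points, and in \cite{clarkson} such
constructions are studied through the dual program and the Frank--Wolfe method.
The proof in \cite{source} cites the sharp result of B\u{a}doiu and Clarkson
\cite[Theorem~3.5]{optimal}, by which an exchange routine succeeds with $k$
points. That result is obtained by passing to a simplex, bounding the radius of
a ball inside it, and deducing that a facet touched by this ball has a large
enclosing ball \cite[Lemmas~3.2 and~3.3]{optimal}. The argument is retraced in
\cite[Lemma~10]{kerber}. The facet bound also follows from Henk's generalization
of Jung's theorem \cite{henk}, through the identities between radii in
\cite[Section~3]{bk}. The device closest to ours appears in
\cite[Theorem~4.1]{bk}, where the centers of the facets are summed, without
normalization, to obtain a weaker bound valid for all convex containers.

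The contribution of this paper is a direct proof of the sharp exchange estimate
(Lemma~\ref{lem:exchange}), and hence a proof of the convergence theorem that
relies on none of the results above. The estimate itself is due to B\u{a}doiu
and Clarkson. Our only tool is the standard half-space lemma, whose short proof
we include. Applying it to a sum of unit vectors replaces the reduction to a
simplex, the inscribed-ball lemma and the facet lemma. Separately, we clarify
how the non-degeneracy hypothesis of \cite{source} applies to states with
repeated points.

Section~\ref{sec:framework} fixes the problem and the network model.
Section~\ref{sec:algorithm} contains the geometric estimate, the algorithm and
the convergence proof. Section~\ref{sec:examples} gives two examples that mark
the limits of the statement.

\section{Quadratic program and network model}
\label{sec:framework}

Each processor $i\in\{1,\dots,N\}$ holds a point $s_i\in\real^d$, and $S$ denotes
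the set of these points. The common task is the \emph{minimum enclosing ball}
problem
\begin{align}
\notag \min_{z\in\real^d,\ r\ge0}\;\; & r^2\\
\text{subj to}\;\; & \|z-s_i\|^2\le r^2,\quad i\in\{1,\dots,N\},
\label{eq:meb}
\end{align}
whose optimal value we write as $r_*^2$. We refer to \cite{source,tsang} for the
classification problems that take this form.

Communication in round $t=0,1,\dots$ is described by a digraph $\Gc(t)$ on
$\{1,\dots,N\}$. An edge $(j,i)$ means that $i$ hears from $j$ in that round, and
$\innbrs_i(t)$ is the set of all such $j$.

\begin{assumption}[Joint strong connectivity]
\label{ass:conn}
The digraph $\Gc^\infty(t)=\bigcup_{\tau\ge t}\Gc(\tau)$ is strongly connected
for each $t$.
\end{assumption}

\section{Core-set consensus and its convergence}
\label{sec:algorithm}

We first prove the geometric estimate behind the local routine. We then recall
the distributed algorithm and prove that it converges.

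\subsection{Core-sets: definition and exchange estimate}

Fix $\epsilon>0$ and let $k=\lceil1/\epsilon\rceil$. A \emph{candidate} is a
multiset of $k$ points of $S$. Repetitions must be allowed, since each node
starts from $k$ copies of its own point. Adding a point to a multiset, or
removing one, always affects a single copy.

For a finite nonempty set or multiset $P$, let $\cent(P)$ and $\rad(P)$ be the
center and radius of a smallest closed ball containing $P$. Such a ball exists
by compactness, and part (ii) of the next lemma shows that it is unique. A
candidate $\CS$ is an \emph{$\epsilon$-core-set} for \eqref{eq:meb} if
$\|s-\cent(\CS)\|\le(1+\epsilon)r_*$ for all $s\in S$.

The following facts are standard; see, e.g., \cite{bhi} and
\cite[Corollary~2.5 and Lemma~2.6]{bk}.

\begin{lemma}[Half-space lemma]
\label{lem:half}
Let $c=\cent(P)$ and $r=\rad(P)$.
\begin{enumerate}
\item[(i)] For every $u\in\real^d$ there is $p\in P$ with $\|p-c\|=r$ and
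$(p-c)^Tu\le0$.
\item[(ii)] If a ball with center $z$ and radius $R$ contains $P$, then
$r^2+\|z-c\|^2\le R^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put the origin at $c$. If (i) failed, then for small $\tau>0$ every $p\in P$
would satisfy
\[
\|p-\tau u\|^2=\|p\|^2-2\tau p^Tu+\tau^2\|u\|^2<r^2,
\]
against the minimality of $r$. For (ii), take $u=z$ in (i) to get
$R^2\ge\|p-z\|^2\ge r^2+\|z\|^2$.
\end{proof}

The next lemma is the heart of the proof. If no exchange with a point $p_0$
increases the radius of $\CS$, then $p_0$ cannot be far from the center of $\CS$.

\begin{lemma}[Exchange estimate]
\label{lem:exchange}
Let $A=\{p_0,\dots,p_k\}$ be a multiset in $\real^d$ and let
$\CS=A\setminus\{p_0\}$. If $\rad(A\setminus\{p_j\})\le\rad(\CS)$ for all $j$,
then
\[
\|p_0-\cent(\CS)\|\le(1+1/k)\,\rad(A).
\]
\end{lemma}
\begin{proof}
Put the origin at $\cent(A)$, and let $R=\rad(A)$ and $\delta=\|\cent(\CS)\|$.
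Since $\|p_0\|\le R$, it suffices to show that $k\delta\le R$, and we may assume
$\delta>0$. Lemma~\ref{lem:half}(ii) gives $\rad(\CS)^2\le R^2-\delta^2$.

Write $\cent(A\setminus\{p_j\})=\alpha_ju_j$, with $\alpha_j\ge0$ and
$\|u_j\|=1$. By Lemma~\ref{lem:half}(i), there is an index $i$ with
\[
\|p_i\|=R,\qquad p_i^T(u_0+\dots+u_k)\le0 .
\]
For each $j\ne i$ the point $p_i$ belongs to $A\setminus\{p_j\}$, so
$\|p_i-\alpha_ju_j\|^2\le\rad(\CS)^2\le R^2-\delta^2$. Expanding the square,
\[
2\alpha_j\,p_i^Tu_j\;\ge\;\alpha_j^2+\delta^2\;\ge\;2\alpha_j\delta .
\]
The first inequality forces $\alpha_j>0$, and hence $p_i^Tu_j\ge\delta$ for these
$k$ indices. The remaining term satisfies $p_i^Tu_i\ge-R$. Summing gives
$0\ge k\delta-R$.
\end{proof}

The routine of \cite{optimal}, which every node runs locally, takes a set
$P\subseteq S$ and a candidate $\CS$ with points in $P$. Ties within the routine
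may be broken arbitrarily.

\medskip
\noindent\textbf{function} $\coreset(P,\CS)$
\begin{algorithmic}[1]
\STATE choose $a\in\argmax_{p\in P}\|p-\cent(\CS)\|$
\STATE $A:=\CS\cup\{a\}$
\STATE choose $b\in\argmax_{p\in A}\rad(A\setminus\{p\})$
\STATE \textbf{if} $\rad(A\setminus\{b\})\le\rad(\CS)$ \textbf{then return} $\CS$
\STATE $\CS:=A\setminus\{b\}$ and go to step 1
\end{algorithmic}
\medskip

Each exchange increases the radius, and there are finitely many candidates.
Thus the routine stops, and it returns either its input or a candidate of larger
radius. The stopping test is exactly the hypothesis of
Lemma~\ref{lem:exchange} with $p_0=a$. Since $a$ is a farthest point,
$1/k\le\epsilon$ and $\rad(A)\le r_*$, the output $\CS'$ satisfies
\begin{equation}
\|p-\cent(\CS')\|\le(1+\epsilon)\,r_*\qquad\text{for all }p\in P.
\label{eq:local}
\end{equation}

\begin{remark}[Relation to the simplex argument]
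Suppose that $A$ spans a simplex with $\cent(A)$ in its relative interior, and
that the center of each facet is the orthogonal projection of $\cent(A)$ on its
affine hull. Then the $u_j$ are the outer facet normals, and our final sum plays
the role of the inscribed-ball bound in \cite{optimal}. Defining the $u_j$
through the centers removes the need to reach this configuration. Repeated
points, affinely dependent points and points inside the ball require no
separate treatment.
\end{remark}

\subsection{Description of the distributed algorithm}

In the algorithm of \cite{source}, each node keeps one candidate and sends it to
its out-neighbors. It then runs $\coreset$ on all the points it currently sees,
starting from an available candidate of largest radius.

\begin{algorithm}[H]
\caption{Core-set consensus \cite{source}, node $i$}
\label{alg:consensus}
\begin{algorithmic}
\STATE \textbf{Initialization:} $\CS_i(0):=\{s_i,\dots,s_i\}$ ($k$ copies)
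\STATE \textbf{Round $t$:} with $J=\innbrs_i(t)\cup\{i\}$,
\STATE \quad $\Stmp:=\{s_i\}\cup\bigcup_{j\in J}\CS_j(t)$, regarded as a set
\STATE \quad $\CS_{i0}:=$ a candidate $\CS_j(t)$, $j\in J$, of largest radius
\STATE \quad $\CS_i(t+1):=\coreset(\Stmp,\CS_{i0})$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

Agreement on one candidate requires some control over ties.

\begin{assumption}[Non-degeneracy or tie-breaking]
\label{ass:ties}
Either
\begin{enumerate}
\item[(a)] distinct candidates have distinct radii, or
\item[(b)] ties in the choice of $\CS_{i0}$ are broken by a fixed total order on
candidates, common to all nodes.
\end{enumerate}
\end{assumption}

Condition (a) is the hypothesis of \cite{source}, in the form used in the proof
there. Condition (b) is the substitute suggested in the same paper. Because
candidates may repeat points, (a) fails as soon as two data points differ,
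whereas (b) can be enforced for any data. One may also read (a) as a condition
only on candidates without repetitions. Proposition~\ref{prop:weak} covers that
reading.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:conn} and~\ref{ass:ties},
Algorithm~\ref{alg:consensus} reaches agreement on an $\epsilon$-core-set for
\eqref{eq:meb} in finitely many rounds. Precisely, there are $T>0$ and a
candidate $\bar\CS$ such that, for every $i\in\{1,\dots,N\}$,
\begin{enumerate}
\item[(i)] $\CS_i(t)=\bar\CS$ for all $t\ge T$;
\item[(ii)] $\|\cent(\bar\CS)-s_i\|^2\le(1+\epsilon)^2r_*^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Order the candidates by radius and, in case (b), order those of equal radius so
that the preferred one is greater. This is a total order $\preceq$. Since
$\coreset$ returns its input or a candidate of larger radius,
\begin{equation}
\CS_j(t)\preceq\CS_i(t+1)\qquad\text{for all }j\in\innbrs_i(t)\cup\{i\}.
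\label{eq:mono}
\end{equation}

First, taking $j=i$ shows that $\CS_i(t)$ is nondecreasing in a finite ordered
set. So there is $T>0$ such that each $\CS_i(t)$ equals a constant $\bar\CS_i$ for
$t\ge T$.

Second, \eqref{eq:mono} gives $\bar\CS_j\preceq\bar\CS_i$ along every edge $(j,i)$
of $\Gc^\infty(T)$. This digraph is strongly connected, so all the $\bar\CS_i$
equal one candidate $\bar\CS$. This proves (i).

Third, $\bar\CS=\CS_i(T+1)$ is the output of $\coreset$ on a subset of $S$ that
contains $s_i$. Hence \eqref{eq:local} gives (ii).
\end{proof}

The proof of the theorem is now complete. We turn to the weaker reading of (a),
with no rule for ties. It calls for an additional observation, absent from
\cite{source}: states with repeated points eventually disappear. The condition
is empty unless $S$ has more than $k$ points, and Section~\ref{sec:examples}
shows that (i) can fail when it is empty.

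\begin{proposition}
\label{prop:weak}
Let Assumption~\ref{ass:conn} hold. Suppose that $|S|>k$ and that distinct
$k$-element subsets of $S$ have distinct radii. Then the conclusions of
Theorem~\ref{thm:main} hold however ties are broken.
\end{proposition}
\begin{proof}
The first two steps above, applied to the radii, show that from some time $T_0$
on all states have the same radius $\rho$. Suppose that a set $D\subset S$ of
fewer than $k$ points has a minimum enclosing ball $B$ of radius $\rho$. We show
that eventually no state has ball $B$.

The ball $B$ contains at most $k$ points of $S$, since otherwise $D$ would extend
to two $k$-element subsets of radius $\rho$. So $B$ misses some $s_m$. Moreover,
every candidate with ball $B$ has an entry whose removal leaves the ball
unchanged: either it repeats a point, or it equals $B\cap S\supsetneq D$.

For $t\ge T_0$, let $H(t)$ be the set of nodes whose state has ball $B$. If
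$i\in H(t+1)$, then the set $\Stmp$ of node $i$ in round $t$ lies in $B$.
Otherwise, exchanging the removable entry for a farthest point would increase
the radius, by uniqueness of the minimum enclosing ball, and the routine would
not have stopped. Thus $i\ne m$ and, by uniqueness again,
$\innbrs_i(t)\cup\{i\}\subseteq H(t)$. It follows that $H(t)$ decreases to a
constant set that omits $m$ and that no later edge enters from outside. By
Assumption~\ref{ass:conn}, this set is empty.

There are finitely many sets $D$. So, eventually, all states consist of $k$
distinct points and have radius $\rho$. By hypothesis they all equal one set
$\bar\CS$, which gives (i). As before, \eqref{eq:local} gives (ii).
\end{proof}

\section{Examples}
\label{sec:examples}

The first example, the extremal configuration of \cite{optimal}, shows that the
short argument loses nothing in the constant. Let $p_0,\dots,p_k$ be the vertices
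of a regular simplex inscribed in the unit sphere of $\real^k$. All the
leave-one-out balls have the same radius, and their centers are $-p_j/k$. Hence
$\|p_0-\cent(\CS)\|=1+1/k$, and Lemma~\ref{lem:exchange} holds with equality.

The second example shows that the condition $|S|>k$ cannot be dropped from
Proposition~\ref{prop:weak}. Let $N=k=4$ and $S=\{\pm e_1,\pm e_2\}\subset\real^2$.
In round $0$ only nodes holding opposite points communicate, and afterwards the
graph is complete. After round $0$, two nodes hold candidates made of $\pm e_1$
and two hold candidates made of $\pm e_2$, all of radius $r_*=1$. If each node
prefers its own candidate in a tie, the states never change again, and (i)
fails. With a common tie-breaking order, Theorem~\ref{thm:main} applies to these
data as to any others.

\section{Conclusions}

We have proved the finite-time convergence of core-set consensus from first
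principles, with the original size $\lceil1/\epsilon\rceil$, tolerance
$1+\epsilon$ and connectivity assumption. Agreement follows from monotonicity,
as in \cite{source}. Accuracy, which previously rested on the geometry of
simplices, follows from the half-space lemma applied to a sum of unit vectors.

\begin{thebibliography}{10}

\bibitem{source}
G.~Notarstefano, ``A core-set approach for distributed quadratic programming in
big-data classification,'' arXiv:1702.04538, 2017.

\bibitem{tsang}
I.~W. Tsang, J.~T. Kwok, and P.-M. Cheung, ``Core vector machines: Fast SVM
training on very large data sets,'' \emph{Journal of Machine Learning Research},
vol.~6, pp. 363--392, 2005.

\bibitem{bullo}
G.~Notarstefano and F.~Bullo, ``Distributed abstract optimization via
constraints consensus: Theory and applications,'' \emph{IEEE Transactions on
Automatic Control}, vol.~56, no.~10, pp. 2247--2261, 2011.

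\bibitem{bhi}
M.~B\u{a}doiu, S.~Har-Peled, and P.~Indyk, ``Approximate clustering via
core-sets,'' in \emph{ACM Symposium on Theory of Computing}, 2002, pp. 250--257.

\bibitem{smaller}
M.~B\u{a}doiu and K.~L. Clarkson, ``Smaller core-sets for balls,'' in
\emph{ACM-SIAM Symposium on Discrete Algorithms}, 2003, pp. 801--802.

\bibitem{clarkson}
K.~L. Clarkson, ``Coresets, sparse greedy approximation, and the Frank--Wolfe
algorithm,'' \emph{ACM Transactions on Algorithms}, vol.~6, no.~4, 2010.

\bibitem{optimal}
M.~B\u{a}doiu and K.~L. Clarkson, ``Optimal core-sets for balls,''
\emph{Computational Geometry}, vol.~40, no.~1, pp. 14--22, 2008.

\bibitem{kerber}
M.~Kerber and R.~Sharathkumar, ``Approximate \v{C}ech complexes in low and high
dimensions,'' arXiv:1307.3272, 2013.

\bibitem{henk}
M.~Henk, ``A generalization of Jung's theorem,'' \emph{Geometriae Dedicata},
vol.~42, pp. 235--240, 1992.

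\bibitem{bk}
R.~Brandenberg and S.~K\"onig, ``No dimension independent core-sets for
containment under homothetics,'' arXiv:1010.4229, 2010.

\end{thebibliography}
\end{document}
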